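# The Price of Aggregation in Multilayer Networks with Invariant Subspace: A Sharp Threshold at the Sum of Squared Adjacency Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spectral methods for multilayer networks summarize each layer, add the summaries, and estimate the invariant subspace from the total. We determine how many bits that total must have to reach a prescribed entrywise accuracy. We allow arbitrary summaries, any commutative and associative merging rule, and unlimited computation. The model has $m\le n^{O(1)}$ independent-edge layers on $n$ vertices without self-loops, a subspace of fixed dimension at least two, average degree $n\rho\to0$, and at least polylogarithmic aggregate signal $D=m(n\rho)^2$. Accuracy is required uniformly over delocalized, well-conditioned models in which some layers may be uninformative. The benchmark is the covariance in Xie's central limit theorem for bias-corrected joint spectral embedding. Up to factors $n^{o(1)}$, dividing that covariance by $\eta$ takes $\eta n\min(n,D)$ bits when $\eta\le1$, and $\eta n\min(n^2,D)$ bits when $\eta$ exceeds one by a constant. This holds for $\eta$ away from the two ends of its meaningful range. When $m\rho^2\ge1$, sums of squares therefore reach the benchmark with $n^{2+o(1)}$ bits, while a one percent improvement needs $n^{3-o(1)}$. A second round of aggregation lowers the cost to $n^{1+o(1)}$. The lower bound is unconditional and follows from a Fisher information inequality for merged summaries.

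## 1 Introduction

### 1.1 Background

A multilayer network is a collection of graphs on one vertex set, such as trade in different goods or the brain scans of different subjects. The layers have different connectivity patterns but share a low-dimensional description of the vertices. When each layer is too sparse to reveal that description, the usual remedy is to aggregate the layers into one matrix and take its leading eigenvectors.

Proposed aggregates include the mean adjacency matrix [16], the sum of layer-wise spectral projections [4, 21], and the sum of squared adjacency matrices with its diagonal removed [13] or imputed [19, 20]. Squaring prevents assortative and disassortative layers from cancelling. Such sums can be formed in parallel and in any order, without pooling the raw layers [7].

Xie [19] proved an entrywise central limit theorem for the bias-corrected joint spectral embedding (BCJSE), which is computed from the sum of squares. Its covariance has one term from the linear part of the noise and one from the quadratic part. The quadratic term dominates when the layers have vanishing average degree. We ask whether this term is a defect of one particular matrix or a cost of aggregation itself.

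### 1.2 Overview

Suppose there are $m$ layers on $n$ vertices, with edge probabilities of order $\rho$, and put $D=m(n\rho)^2$. Informally, a method has *efficiency* $\eta$ if its entrywise covariance is at most $1/\eta$ times that of BCJSE throughout the model. Define
$$
b^*(\eta)=\begin{cases}\eta n\min(n,D),&\eta\le1,\\ \eta n\min(n^2,D),&\eta>1.\end{cases}\tag{1.1}
$$
We work in the model of Section 2.1 under Assumptions 1 and 2, which include $n\rho\to0$. There are three results.

- Every aggregate that supports efficiency $\eta$ has at least $n^{-o(1)}b^*(\eta)$ bits, provided $\eta\le1$ or $\liminf\eta>1$. No smoothness of the estimator and no complexity conjecture is assumed.
- No method has efficiency of larger order than $\min\{(n\rho)^{-1},n\}$. For every $\eta$ of smaller order, a polynomial-time method uses $O(b^*(\eta)\log^2n)$ bits. Thus, once $D$ is polynomially larger than $n$, the cost jumps exactly at the BCJSE covariance.
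- If a pilot estimate can be sent back to the layers once, and $D\ge\log^5n$, the same efficiencies cost $O(n\log^7n)$ bits.

The jump is a full factor $n^{1-o(1)}$ when $m\rho^2\ge1$. Up to logarithms, this is also where the diagonal bias corrected in [19] overtakes the noise.

### 1.3 Related work

Quadratic noise terms are familiar in unbalanced rectangular matrices with independent entries [8]. A multilayer network has more structure. For homoskedastic sub-Gaussian noise, Agterberg [3] removes the quadratic term by gradient iterations that revisit every layer. Lei, Zhang and Zhu [14] show, under the low-degree conjecture, that the sum of squares has nearly the best *consistency threshold* among polynomial-time methods. Our hard instance is a variant of theirs. Our question concerns accuracy above that threshold.

Lower bounds for distributed estimation usually limit each message [1, 6] or the memory of an algorithm [9]. We borrow from [6] the plan of bounding Fisher information and applying the van Trees inequality. Those constraints cannot explain the jump, however. A whole sparse layer fits in far fewer than $n^2$ bits, and an adaptive algorithm needs only nearly linear memory. The obstruction here is that summaries must merge in any order, a requirement studied algorithmically in [2, 10].

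Several ingredients have antecedents. Projecting scores through a sum goes back to Stam [17]. Long random prefixes are used to analyze sketches in [15]. Our erasure step is the area argument of [5], and Fourier expansion in hidden signs is standard in communication complexity [11].

### 1.4 Paper organization

Section 2 defines the model, the class of methods and our estimator. Section 3 states the results and outlines the lower bound. Section 4 discusses limitations. The appendices contain the proofs.

### 1.5 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $a\lesssim b$ for $a=O(b)$. The vector $e_i$ is a standard basis vector. For a matrix $U$, the $i$th row is $u_i^T$, and $U_L$ consists of the rows in $L$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The matrix $\operatorname{sgn}(H)$ is the orthogonal polar factor of $H$. For a graph $H$, $|H|$ is its number of edges and $\partial H$ is its set of odd-degree vertices. Mutual information is measured in nats.

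## 2 Model Setup and Methodology

### 2.1 Multilayer networks with invariant subspace

We use the common subspace independent edge model [4]. The adjacency matrices $A_1,\dots,A_m$ are symmetric with zero diagonal. Their entries $A_{tjk}$, $j<k$, are independent Bernoulli$(P_{tjk})$ variables, where
$$P_t=UB_tU^T,\qquad U\in\mathbb R^{n\times d},\quad U^TU=I_d,\quad B_t=B_t^T.$$
Put $\delta=n\rho$, $D=m\delta^2$ and $\Lambda=\sum_tB_t^2$. The class $\Theta(C_0)$ consists of the models satisfying
$$\max_j\|u_j\|^2\le C_0/n,\qquad \rho/C_0\le P_{tjk}\le C_0\rho,\qquad \lambda_{\min}(\Lambda)\ge D/C_0.$$
As in [13], the last condition concerns the layers collectively. An individual layer may be an Erdős–Rényi graph.

With $v_{tjk}=P_{tjk}(1-P_{tjk})$, the covariance in Theorem 3.3 of [19] is
$$\Gamma_i=\Lambda^{-1}(F_i+G_i)\Lambda^{-1},\qquad F_i=\sum_{t,j}v_{tij}B_tu_ju_j^TB_t,\qquad G_i=\sum_{t,j,l}v_{tij}v_{tjl}u_lu_l^T.$$
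When $\delta\to0$, the eigenvalues of $G_i$ have order $D/n$, and $\|F_i\|\lesssim\delta D/n$. Hence the eigenvalues of $\Gamma_i$ have order $1/(nD)$. The theorem in [19] allows self-loops and requires every layer to have rank $d$. We use $\Gamma_i$ only as a benchmark, and prove attainability directly.

### 2.2 Aggregation schemes

**Definition 2.1.** A *scheme of size* $b\ge1$ consists of a commutative monoid $(\mathcal M,\oplus)$ with at most $2^b$ elements, maps $\phi_1,\dots,\phi_m$ from graphs to $\mathcal M$, and an estimator $\widehat U$ with orthonormal columns that is a function of
$$S=\phi_1(A_1)\oplus\cdots\oplus\phi_m(A_m).$$
These objects may depend on $n,m,d,\rho$ and on randomness independent of the data.

Any sum of $n\times n$ matrices with $O(\log n)$-bit fixed-point entries gives a scheme of size $O(n^2\log n)$. This covers the aggregates of Section 1.1 at that precision. The definition also covers sums of tensors, modular sums, hash tables and coordinatewise maxima.

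**Definition 2.2.** Let $W=\operatorname{sgn}(\widehat U^TU)$. A sequence of schemes has *efficiency* $\eta=\eta_n$ if, for all fixed $C_0$ and $K$,
$$\limsup_{n\to\infty}\ \sup_{\Theta(C_0)}\ \max_{i}\ \sup_{z\ne0}\ \mathbb E\left[\frac{\eta\,\{e_i^T(\widehat UW-U)z\}^2}{z^T\Gamma_iz}\wedge K\right]\le1.$$

Uniform asymptotic normality of the rows with covariance $\Gamma_i/\eta$ implies this property.

The following scheme stores only integer counters. Put
$$N=\lceil\sqrt{\log n}\rceil,\qquad p=\eta\wedge1,\qquad q=(N\eta/n)^{1/2}\wedge1.$$

**Algorithm 1.**

1. *Design.* Make all of the following choices independently. Call each layer a pilot layer with probability $1/N$, and a main layer otherwise. Assign each vertex uniformly to one of $V_0,\dots,V_N$. Include each vertex in $L$ with probability $p$, and in $L'$ with probability $q$. For $a\in[N]$, put $J_a=[n]\setminus(V_0\cup V_a)$.
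2. *Counters.* From the pilot layers, store the $L\times L$ block of $\sum_tA_t^2$ with its diagonal set to zero. From the main layers, for $a\in[N]$ and $i\in V_0\cup V_a$, store
$$\begin{cases}\sum_t\sum_{j\in J_a}A_{tij}A_{tjl}\quad(l\in L\cap J_a),&\eta\le1,\\ \sum_tA_{tij}A_{tkl}\quad(j\in J_a,\ k,l\in L'\cap J_a),&\eta>1.\end{cases}$$
3. *Pilot.* Let $\widetilde U$ be $\sqrt p$ times the matrix of $d$ leading eigenvectors of the pilot block. Its rows are $\tilde u_l^T$, $l\in L$.
4. *Rows.* From the counters, compute $y_i^a=\sum_{t\text{ main}}\sum_{j\in J_a}A_{tij}h_{tj}^a$, where
$$h^a_{tj}=\begin{cases}p^{-1}\sum_{l\in L\cap J_a}A_{tjl}\tilde u_l,&\eta\le1,\\ \widehat B_t^a\tilde u_j,&\eta>1,\end{cases}\qquad \widehat B^a_t=q^{-2}\sum_{k,l\in L'\cap J_a}A_{tkl}\tilde u_k\tilde u_l^T.$$
5. *Output.* For $i\in V_a$, using $a=1$ if $i\in V_0$, form the row $(y_i^a)^T\{\sum_{l\in L\cap V_0}\tilde u_l(y_l^a)^T\}^{-1}$. Return an orthonormal basis for the columns of the resulting matrix, or an arbitrary basis if a step is undefined.

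For $\eta\le1$, the main counters are blocks of the sum of squares, with a vanishing fraction of the middle vertices omitted. The weights $h_{tj}^a$ do not involve the main-layer edges at $i$, so no diagonal bias arises.

## 3 Main Results

### 3.1 The size of an aggregate

**Assumption 1 (Sparse layers).** The dimension $d\ge2$ is fixed, $n\rho\to0$, and $m\le n^\alpha$ for a constant $\alpha$.

**Assumption 2 (Target accuracy).** $(\eta\wedge1)D\ge\log^4n$ and $\eta\ge(\log^2n)/n$.

Assumption 1 is the regime in which $G_i$ dominates $F_i$. For $\eta\ge1$, Assumption 2 says $m^{1/2}n\rho\ge\log^2n$, which is the scale required by the central limit theorem of [19] for sparse layers. For $\eta<1$, it keeps the target error small and the number of stored columns at least polylogarithmic.

**Theorem 3.1.** *Suppose Assumptions 1–2 hold and a sequence of schemes of size $b$ has efficiency $\eta$. Then $\eta\lesssim\delta^{-1}\wedge n$. Moreover, for every fixed $c>0$:*

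*(a) $b\gtrsim\eta n\,(n\wedge n^{-c}D)$;*

*(b) if $\liminf\eta>1$, then $b\gtrsim\eta n\,(n^2\wedge n^{-c}D)$.*

**Theorem 3.2.** *Suppose Assumptions 1–2 hold and $\eta=o(\delta^{-1}\wedge n)$. Then Algorithm 1 can be implemented as a polynomial-time scheme of size $O(b^*(\eta)\log^2n)$ with efficiency $\eta$.*

These theorems give (1.1). Taking $\eta$ constant gives the threshold.

**Corollary 3.3.** *Suppose Assumption 1 holds and $D\ge n^{1+c}$ for some $c>0$. Efficiency $1$ is attained with $O(n^2\log^2n)$ bits. No scheme of size $n^{2+o(1)}$ has a fixed efficiency $\eta>1$. If $m\rho^2\ge1$, every such efficiency requires $n^{3-o(1)}$ bits.*

In this regime, no choice of a finite-precision $n\times n$ aggregate improves uniformly on $\Gamma_i$ by a constant factor, whatever is done with that matrix afterwards. Improvements on subclasses, such as assortative models, are not excluded.

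### 3.2 A second round

A *two-round scheme* runs two schemes in succession. The maps of the second may depend on the summary produced by the first. Its size is the sum of the two sizes.

**Theorem 3.4.** *Suppose Assumption 1 holds, $D\ge\log^5n$, and $1<\eta=o(\delta^{-1}\wedge n)$. There is a polynomial-time two-round scheme of size $O(n\log^7n)$ and efficiency $\eta$. It reads each layer once.*

**Table 1.** Sizes when $m\rho^2\ge1$, up to factors $n^{o(1)}$, under Assumptions 1–2.

| Efficiency | Rounds | Size | Statistic stored |
|---|---|---|---|
| $\eta\le1$ | 1 | $\eta n^2$, necessary and sufficient | paths of length two |
| $1+c\le\eta\ll\delta^{-1}\wedge n$ | 1 | $\eta n^3$, necessary and sufficient | pairs of edges |
| $1<\eta\ll\delta^{-1}\wedge n$ | 2 | $n$, sufficient | weighted row sums |

### 3.3 Proof architecture

Put $r=d-1$ and fix $0<\epsilon\le1/(4d)$. Choose a vertex $i$ uniformly. For $j\ne i$, draw $x_j$ uniformly and independently from $\{\pm1\}^r$. Set $x_i=\xi e_1$, where $\xi\in[-1,1]$ is the parameter to be estimated.

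Choose a uniformly random set $\mathcal R$ of $\lceil\epsilon m\rceil$ layers, and set $\tau_t=0$ on $\mathcal R$. The other $\tau_t$ are independent, equal to $0$ with probability $\epsilon$ and to each of $\pm1$ with probability $(1-\epsilon)/2$. Let
$$P_{tjk}=\rho(1+\epsilon\tau_tx_j^Tx_k).\tag{3.1}$$
Consider the Fisher information about $\xi$ in $S$ when $i$, $(x_j)_{j\ne i}$, $\mathcal R$ and the scheme's randomness are known, but the remaining $\tau_t$ are not. Let $\mathcal I(\xi)$ be its average over the known quantities.

**Lemma 3.5.** *Under Assumption 1, for every $c>0$ and all large $n$, every scheme of size $b$ satisfies, for $|\xi|\le1$,*
$$\mathcal I(\xi)\le Cb\left(\frac D{n^2}+n^{c-1}\right),\tag{3.2}$$
$$\mathcal I(\xi)^{1/2}\le(1+C_d\epsilon)\epsilon^2D^{1/2}+Cb^{1/2}\left(\frac D{n^3}+\frac{\xi^2D}{n^2}+n^{c-1}\right)^{1/2},\tag{3.3}$$
$$\mathcal I(\xi)\le CD(\delta^{-1}\wedge n).\tag{3.4}$$
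*Here $C_d$ depends only on $d$, while $C$ may also depend on $\epsilon$, $c$ and $\alpha$.*

Commutativity lets us merge the layers in $\mathcal R$ first. The resulting state is independent of $x$. After one more uninformative layer is merged, the state retains on average only $O(b/m)$ nats about that layer. We distribute this budget over its edges and use it to bound the part of the score that survives aggregation.

Since the state is independent of $x$, the surviving part is controlled by the largest Fourier components of the score in $x$. These come from paths of length two starting at $i$. Treating those paths separately produces the first term of (3.3), which matches $\Gamma_i$. After a negligible further correction, the remaining components have squared norms smaller by a factor $n$. This factor is the jump in (1.1).

## 4 Discussion

For sparse layers and $D$ polynomially larger than $n$, the covariance found in [19] is the exact uniform limit of matrix-sized aggregation. Improving on it requires a much larger summary or feedback to the layers.

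Three restrictions remain. First, the lower bound uses a small positive fraction of uninformative layers, and a constant $C_0$ depending on how close $\eta$ is to one. We do not prove it for the smaller class in which every layer is well conditioned. Second, we exclude self-loops, which in (3.1) would reveal information about $\tau_t$ without knowledge of $x$. Third, we assume $n\rho\to0$. At constant degree, short odd cycles also carry information about $\tau_t$, and we have not determined the best matrix-sized aggregate there.

## Appendix A. Preliminary Results

In Appendices A and B, we condition on the scheme's randomness. Implicit constants may depend on $d$ and $\epsilon$, and $n$ is large.

Put $\theta=1-\epsilon$, and write $x_e=x_j^Tx_k$ for $e=\{j,k\}$. A layer outside $\mathcal R$ can be generated by drawing independent marks $\mu_e\sim\text{Bernoulli}(\theta)$ and then
$$A_e\sim\text{Bernoulli}\{\rho(1+\mu_e\epsilon\tau x_e/\theta)\}.$$
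Let $O_e=(\mu_e,\mu_eA_e)$, and let $O_{-e}$ collect these variables for all pairs other than $e$. Let $Q$ be the law of $(\mu,A)$ when $\tau=0$. Given $x$ and $\tau$, the likelihood ratio with respect to $Q$ is $\mathcal L=\prod_e\ell_e$, where
$$\ell_e=1+\gamma\tau x_e\chi_e,\qquad \chi_e=\frac{\mu_e(A_e-\rho)}{\sqrt{\theta\rho(1-\rho)}},\qquad\gamma=\epsilon\sqrt{\frac{\rho}{\theta(1-\rho)}}.$$
The products $\chi_H=\prod_{e\in H}\chi_e$ are orthonormal under $Q$. Also,
$$|\ell_e-1|\le2r\epsilon\le\tfrac12,\qquad\sqrt\rho\,|\chi_e|\lesssim A_e+\rho,\qquad\mathbb E_Q|\chi_e|\le2\sqrt\rho.\tag{A.1}$$

Let $Z=\bigoplus_{t\in\mathcal R}\phi_t(A_t)$. For $t\notin\mathcal R$, put $Y_t=Z\oplus\phi_t(A_t)$. Expectations under $Q$ include the independent variable $Z$. Fix $t$, and let $\nu_0,\nu_1$ be the laws of $Y_t$ under $Q$ given $O_{-e}$ and $A_e=0,1$, respectively. Define
$$g_e=\frac{\nu_1-\nu_0}{\nu_1+\nu_0}(Y_t),\qquad\psi_e=|\chi_e|g_e,\qquad\beta_{te}=\sqrt\rho\,\mathbb E_Q(|\chi_e|g_e^2).$$
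These objects do not depend on $i$ or $x$, and $|g_e|\le1$.

**Lemma A.1.** *For every function $h$,*
$$\mathbb E_Q\{\psi_eh(Y_t)\mid O_{-e}\}=\mathbb E_Q\{\chi_eh(Y_t)\mid O_{-e}\}.\tag{A.2}$$
*Moreover,*
$$\mathbb E_{\mathcal R}\sum_{t\notin\mathcal R}\sum_e\beta_{te}\le16b/\epsilon^2.\tag{A.3}$$

*Proof.* Both sides of (A.2) equal $\sqrt{\theta\rho(1-\rho)}\sum_yh(y)\{\nu_1(y)-\nu_0(y)\}$.

All mutual informations below are under $Q$. The inequality $\mathrm{KL}(\nu\|\nu')\ge\frac12\sum(\nu-\nu')^2/(\nu+\nu')$, together with $\rho\le1/2$, gives
$$I(A_e;Y_t\mid O_{-e})\ge\rho\,\mathbb E\,\mathrm{KL}\{\nu_1\|\rho\nu_1+(1-\rho)\nu_0\}\ge\frac\rho{16}\mathbb E\sum_y\frac{(\nu_1-\nu_0)^2}{\nu_1+\nu_0}\ge\frac{\beta_{te}}{16}.$$

Let $I_e(u)$ be the conditional mutual information between $A_e$ and $Y_t$ when each other pair is revealed independently with probability $u$. Since the edges are independent, $I_e$ is nondecreasing. Order the pairs by independent uniform times and apply the chain rule. This gives
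$$I(A_t;Y_t)=\sum_e\int_0^1I_e(u)\,du\ge\epsilon\sum_eI_e(\theta)=\epsilon\sum_eI(A_e;Y_t\mid O_{-e}).$$

For any fixed set $\mathcal R'$ of independent Erdős–Rényi layers with merged summary $Y$, we have $\sum_{t\in\mathcal R'}I(A_t;Y)\le\log|\mathcal M|\le b$. If $t$ is uniform outside $\mathcal R$, then it is uniform in $\mathcal R'=\mathcal R\cup\{t\}$ given $\mathcal R'$. Therefore
$$\mathbb E_{\mathcal R}\sum_{t\notin\mathcal R}I(A_t;Y_t)\le\frac{mb}{|\mathcal R|+1}\le\frac b\epsilon.$$
The three displays give (A.3). ∎

A *coloured graph* $H=(H_1,\dots,H_r)$ is a tuple of edge-disjoint graphs on $[n]$. Put $y=4r\gamma^2$, so that $ny\asymp\delta\to0$.

**Lemma A.2.** *Prescribe the sets $\partial H_1,\dots,\partial H_r$, and let $k$ be the sum of their sizes. The sum of $y^{|H|}$ over nonempty coloured graphs with these boundaries is $O(\delta^3)$ if $k=0$, at most $y\{1+O(\delta)\}$ if $k=2$, and $O(y^2)$ uniformly over $k\ge4$.*

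*Proof.* For uncoloured graphs, put $\mathcal Z(T)=\sum_{\partial H=T}y^{|H|}$. A graph with empty boundary is an edge-disjoint union of cycles. Hence
$$\mathcal Z(\varnothing)\le\exp\Big\{\sum_{l\ge3}(ny)^l\Big\}=1+O(\delta^3).$$
The paths between two given vertices have total weight at most $y'=y/(1-ny)$. If $|T|=2s$, a graph with boundary $T$ decomposes into $s$ paths pairing $T$ and a graph with empty boundary. Thus
$$\mathcal Z(T)\le(2s-1)!!\,(y')^s\mathcal Z(\varnothing).$$
Since $ny'\le1$, this is at most $3(y')^2\mathcal Z(\varnothing)$ for $s\ge2$. Multiply these bounds over the colours, and subtract the empty graph when $k=0$. ∎

**Lemma A.3.** *Let $\bar{\mathcal L}$ be the average of $\mathcal L$ over $\tau$ and $(x_j)_{j\ne i}$. For every fixed positive integer $k$, $\mathbb E_Q\bar{\mathcal L}^k=O(1)$, uniformly in $i$ and $\xi$.*

*Proof.* By Jensen's inequality we may fix $\tau$. Take independent copies $x^1,\dots,x^k$. For $I\subseteq[k]$, put $x_j^I=\bigotimes_{a\in I}x_j^a$. Since $|\gamma\chi_e|\le1$, for $e=\{j,l\}$ we have
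$$0\le\mathbb E_Q\prod_{a=1}^k(1+\gamma\tau x_e^a\chi_e)=1+\sum_{|I|\ge2}c_I\langle x_j^I,x_l^I\rangle,\qquad|c_I|\le\gamma^2,$$
with $c_I$ independent of $e$. The product over $e$ is therefore at most
$$\exp\Big\{O(\delta)+\gamma^2\sum_{|I|\ge2}\Big\|\sum_jx_j^I\Big\|^2\Big\}.$$
The vectors $\sum_jx_j^I$ have boundedly many coordinates in total. Each coordinate is a sum of $n-1$ independent signs and one bounded term. Since $n\gamma^2\to0$, Hölder's inequality and the sub-Gaussian bound for such sums show that the expectation is bounded. ∎

## Appendix B. Proof of Lemma 3.5

### B.1 Reduction to one layer

For a layer outside $\mathcal R$, the score of $(\tau,\mu,A)$ for $\xi$ is
$$s=\sum_{j\ne i}\gamma\tau x_{j1}\chi_{ij}/\ell_{ij}.$$
Let $W_j$ be any function of $x$, $\tau$ and the variables $O_e$ with $i\notin e$. Set
$$c_j=\gamma\tau x_{j1}-W_j,\qquad w=\sum_{j\ne i}W_j\frac{\chi_{ij}}{\ell_{ij}},\qquad f=\sum_{j\ne i}c_j\frac{\psi_{ij}}{\ell_{ij}}.$$
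Given $x$ and $\tau$, the quantity $c_j\mathcal L/\ell_{ij}$ is a function of $O_{-ij}$. Hence (A.2) gives $\mathbb E(f_t\mid Y_t)=\mathbb E(s_t-w_t\mid Y_t)$ under the model.

By commutativity and associativity, $S$ is obtained by merging $Y_t$ with layers independent of $Z$ and of layer $t$. The score of $S$ is consequently
$$\mathbb E\Big(\sum_ts_t\Bigm|S\Big)=\mathbb E\Big(\sum_tw_t+\sum_tf_t\Bigm|S\Big),$$
where the sums run over $t\notin\mathcal R$. Given $(i,x,\mathcal R)$, the $w_t$ are independent and centred, and the $f_t$ are conditionally independent given $Z$. Jensen's, Minkowski's and the Cauchy–Schwarz inequalities now give
$$\mathcal I(\xi)^{1/2}\le(m\mathbb Ew^2)^{1/2}+\Big(\mathbb E\sum_tf_t^2\Big)^{1/2}+\Big(m\,\mathbb E\sum_t\bar f_t^2\Big)^{1/2}.\tag{B.1}$$
Here $\bar f_t=\mathbb E(f_t\mid Z,i,x,\mathcal R)$, and the outer expectations include $(i,x,\mathcal R)$.

Changing measure to $Q$ yields
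$$\bar f_t=\sum_j\langle a_j,R_j\rangle_Q,\qquad a_j=\mathbb E_Q(\psi_{ij}\mid O_{-ij},Z),\qquad R_j=\mathbb E_\tau(c_j\mathcal L/\ell_{ij}).$$
The inner product integrates over $O_{-ij}$. The functions $a_j$ do not depend on $x$. By Cauchy–Schwarz and (A.1), $\mathbb E_Z\|a_j\|_Q^2\le2\beta_{t,ij}$.

Suppose that, for all functions $a_j$ not depending on $x$,
$$\mathbb E_x\Big(\sum_j\langle a_j,R_j\rangle_Q\Big)^2\le\Phi\sum_j\|a_j\|_Q^2.\tag{B.2}$$
Averaging over $i$ and using (A.3) then gives
$$m\,\mathbb E\sum_t\bar f_t^2\lesssim m\Phi b/n.\tag{B.3}$$

### B.2 Fourier bounds

For a coloured graph, write $x^H=\prod_a\prod_{\{k,l\}\in H_a}x_{ka}x_{la}$. We only need graphs whose edges at $i$ all have colour 1, since otherwise $x^H=0$. Consider kernels of the form
$$R_j=\sum_{H\not\ni ij}c_{j,H}\,\gamma^{|H|+1}x_{j1}x^H\chi_H,\qquad|c_{j,H}|\le|H|,\tag{B.4}$$
with deterministic coefficients.

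The monomial $x_{j1}x^H$ is $\xi^{\deg_H(i)}$ times a character of the random signs. That character is indexed by $T=(T_1,\dots,T_r)$, where
$$T_1=(\partial H_1\setminus\{i\})\triangle\{j\},\qquad T_a=\partial H_a\quad(a\ge2).$$
We write $(j,H)\to T$ and $|T|=\sum_a|T_a|$.

Apply Parseval's identity in $x$, and then Cauchy–Schwarz for each $T$ with weights $r^{-|H|}$. An uncoloured graph has at most $r^{|H|}$ colourings, so Bessel's inequality gives
$$\sum_{j,H}r^{-|H|}\langle a_j,\chi_H\rangle_Q^2\le\sum_j\|a_j\|_Q^2.$$
Since $|H|^2\le4^{|H|}$, (B.2) holds with $\Phi=\max_T\Phi(T)$, where
$$\Phi(T)=\gamma^2\sum_{(j,H)\to T,\ c_{j,H}\ne0}\xi^{2\deg_H(i)}y^{|H|}.$$
The pair $(T,j)$ determines every boundary $\partial H_a$, because parity decides whether $i\in\partial H_1$. Lemma A.2 gives three bounds.

1. For any $T$, all the boundaries are empty for at most one $j$. Thus $\Phi(T)\lesssim\gamma^2(\delta^3+ny)\lesssim\delta^2/n$.
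2. By the same calculation, the terms with an edge at $i$ contribute $O(\xi^2\delta^2/n)$.
3. For terms with no edge at $i$, $|T|$ is odd. If $|T|\ge3$, the total boundary size is 2 for at most three values of $j$, and is at least 4 otherwise. These terms contribute $O\{\gamma^2(y+ny^2)\}=O(\delta^2/n^2)$.

### B.3 Two choices of $W_j$

*First choice.* Take $W_j=0$. Expanding $\mathcal L/\ell_{ij}$ gives (B.4) with $c_{j,H}=(1-\epsilon)\mathbf 1\{|H|\text{ odd}\}$. Hence
$$w=0,\qquad\Phi\lesssim\delta^2/n.\tag{B.5}$$

*Second choice.* When $\tau\ne0$, take
$$W_j=\gamma^2\sum_{k\ne i,j}x_{k1}\chi_{jk}/\ell_{jk}.$$
The $k$th summand removes the factor $\ell_{jk}$ from $\mathcal L$. Averaging over $\tau=\pm1$ keeps the graphs $H'$ with an even number of edges that avoid $ij$ and $jk$. Adding $jk$ to $H'$ in colour 1 gives a graph $H$ with $x_{j1}x^H=x_{k1}x^{H'}$. The contribution of $\{\tau\ne0\}$ to $R_j$ is therefore (B.4) with
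$$c_{j,H}=(1-\epsilon)\{1-\deg_{H_1}(j)\}\mathbf 1\{|H|\text{ odd}\}.\tag{B.6}$$

Let $R_j^\circ$ be the part of this sum with no edge at $i$ and $|T|=1$. When $\tau=0$, take $W_j=R_j^\circ/\epsilon$. This event has probability $\epsilon$, and $\mathcal L=1$ on it, so it contributes exactly $-R_j^\circ$ to $R_j$. Bounds 2 and 3 give
$$\Phi\lesssim\delta^2/n^2+\xi^2\delta^2/n.\tag{B.7}$$

We next bound $R_j^\circ$. Each of its characters is $x_{l1}$ for some $l$. If $j=l$, all boundaries are empty, and the graphs have total weight $O(\delta^3)$. If $j\ne l$, the only nonempty boundary is $\partial H_1=\{j,l\}$. The single edge $jl$ has coefficient zero in (B.6), so by Lemma A.2 the remaining graphs have total weight $O(y\delta)$. Parseval's identity and Cauchy–Schwarz over colourings give
$$\sum_j\mathbb E_x\|R_j^\circ\|_Q^2\lesssim n\gamma^2(\delta^3+ny\delta)\lesssim\delta^3.\tag{B.8}$$

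Given $x$ and $\tau$, the variables $\chi_e/\ell_e$ are independent and centred, with variances at most $(1-2r\epsilon)^{-1}$. When $\tau\ne0$, the terms of $w$ indexed by distinct ordered pairs $(j,k)$ are thus orthogonal. Using (B.8) for $\tau=0$, we obtain, for large $n$,
$$\mathbb Ew^2\le n^2\gamma^4(1-2r\epsilon)^{-2}+O(\delta^3)\le(1+C_d\epsilon)\epsilon^4\delta^2.\tag{B.9}$$

### B.4 The remaining term

Let $\Delta$ be the maximum degree of layer $t$. When $\tau\ne0$, both choices satisfy $|c_j|\lesssim\gamma(1+\Delta)$, by (A.1). Cauchy–Schwarz gives
$$f^2\lesssim\gamma^2(1+\Delta)^2\Big(\sum_j|\chi_{ij}|\Big)\Big(\sum_j|\chi_{ij}|g_{ij}^2\Big)\lesssim(1+\Delta)^3\mathcal G,$$
where $\mathcal G=\sqrt\rho\sum_j|\chi_{ij}|g_{ij}^2$. The right side does not involve $x$. Also, $\mathcal G\lesssim n$ and $\mathbb E_Q\mathcal G=\sum_j\beta_{t,ij}$.

Put $V=\bar{\mathcal L}(1+\Delta)^3$. By Lemma A.3 and the binomial tail bound, each fixed moment of $V$ under $Q$ is at most polylogarithmic. Markov's inequality with a sufficiently high moment gives, for fixed $(i,\mathcal R)$,
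$$\mathbb E(f_t^2\mathbf 1_{\tau\ne0})\lesssim\mathbb E_Q(V\mathcal G)\le n^c\sum_j\beta_{t,ij}+O(n^{-\alpha-1}).$$

When $\tau=0$, the first choice has $f=0$. For the second choice, $|g_e|\le1$ and the $W_j$ are independent of the pairs at $i$. Hence (A.1) and (B.8) give
$$\mathbb E(f^2\mid\tau=0)\le(1+4\delta)\sum_j\mathbb E(W_j^2\mid\tau=0)\lesssim\delta^3.$$
By (A.3), it follows that $\mathbb E\sum_tf_t^2\lesssim bn^{c-1}$ for the first choice. For the second, there is an additional term $O(m\delta^3)=o(D)$.

Insert these bounds and (B.3) into (B.1). With (B.5) we get (3.2). With (B.7) and (B.9) we get (3.3), after enlarging $C_d$.

### B.5 Proof of (3.4)

Since $\mathbb Es^2\le2n\gamma^2$, we have $\mathcal I\lesssim m\delta=D/\delta$. This suffices when $n^2\rho\ge1$.

Otherwise, use $\mathbb E_\tau\mathcal L\ge\epsilon$. It bounds the information in one layer by $\epsilon^{-1}\|\partial_\xi\mathbb E_\tau\mathcal L\|_Q^2$. In this derivative, the coefficient of an uncoloured graph $H$ vanishes unless $|H|\ge2$, and has absolute value at most $\deg_H(i)(r\gamma)^{|H|}$. Since $\deg_H(i)^2\le\deg_H(i)2^{|H|-1}$, the squared norm is at most
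$$nr^2\gamma^2\{(1+2r^2\gamma^2)^{n^2}-1\}\lesssim n\delta^2.$$
Summing over layers proves (3.4). ∎

## Appendix C. Proof of Theorem 3.1

We use the van Trees inequality [12]. For a smooth model on a finite sample space with fixed support, and an absolutely continuous prior vanishing at the ends of its interval, the Bayes squared risk is at least the reciprocal of the average model information plus the prior information.

Put $J=\epsilon^4\eta D$ and $h=\pi/\sqrt{\epsilon J}$, so that $h\to0$. In (3.1), give $\xi$ the density $h^{-1}\cos^2\{\pi\xi/(2h)\}$ on $[-h,h]$. Its information is $\epsilon J$. Let $\bar{\mathcal I}$ be the prior average of $\mathcal I(\xi)$. Applying van Trees conditionally, and then Jensen's inequality, gives
$$\mathbb E(\hat\xi-\xi)^2\ge(\bar{\mathcal I}+\epsilon J)^{-1}\tag{C.1}$$
for any estimator based on $S$ and the known quantities. We construct such an estimator from $\widehat U$.

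**The family lies in the class.** Let $X(\xi)$ have rows $(x_j^T,1)$, and set $U(\xi)=X(X^TX)^{-1/2}$. With probability tending to one, $X^TX/n=I+o(1)$ and $m^{-1}\sum_t\tau_t^2=(1-\epsilon)^2+o(1)$. On this event,
$$\Lambda=D\big[\operatorname{diag}\{\epsilon^2(1-\epsilon)^2I_r,1\}+o(1)\big],\qquad G_i\preceq(1+r\epsilon)^2(D/n)I.$$
The model then belongs to a fixed $\Theta(C_0)$, and
$$n\,e_1^T\Gamma_ie_1/\eta\le(1+C_d\epsilon)/J.\tag{C.2}$$
Changing $\xi$ from zero changes $X^TX$ by $O(h)$. Consequently,
$$\|U(\xi)-U(0)\|\lesssim h/\sqrt n,\qquad\sqrt n\,e_i^T\{U(\xi)-U(0)\}e_1=\xi+o(h).\tag{C.3}$$

**The alignment can be estimated.** Since $\eta D\to\infty$, Definition 2.2 implies that each row of $\widehat UW-U$ is $o_p(n^{-1/2})$, uniformly in the row index. All but $o_p(n)$ rows therefore have error $o(n^{-1/2})$. The exceptional rows carry $o_p(1)$ of $\|U\|_F^2$, so $U^T\widehat UW=I+o_p(1)$.

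The polar factor is Lipschitz near orthogonal matrices. Hence the known matrix $W_0=\operatorname{sgn}\{\widehat U^TU(0)\}$ satisfies $\|W-W_0\|=O_p(h/\sqrt n)$.

**The estimator.** Let $\hat\xi$ be the projection of $\sqrt n\,e_i^T\{\widehat UW_0-U(0)\}e_1$ onto $[-h,h]$. Since $\|e_i^T\widehat U\|=o_p(1)$, (C.3) gives
$$|\hat\xi-\xi|\le\sqrt n\,|e_i^T(\widehat UW-U)e_1|+o_p(h).$$
Also $J(\hat\xi-\xi)^2\le4\pi^2/\epsilon$ always. Definition 2.2 with $K=4\pi^2/\epsilon$, together with (C.2), yields
$$\limsup_{n\to\infty}J\,\mathbb E(\hat\xi-\xi)^2\le1+C_d\epsilon.$$
By (C.1), after enlarging $C_d$, for large $n$,
$$\bar{\mathcal I}\ge(1-C_d\epsilon)\epsilon^4\eta D.\tag{C.4}$$

Take $\epsilon$ small. Comparing (C.4) with (3.4) gives $\eta\lesssim\delta^{-1}\wedge n$. Comparing it with (3.2) gives part (a).

If $\liminf\eta>1$, choose $\epsilon$ so small that the square root of the right side of (C.4) exceeds the first term of (3.3) by a constant multiple of $\sqrt{\eta D}$. On the support of the prior, $\xi^2D/n^2\lesssim n^{-2}$. Thus
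$$\eta D\lesssim b\,(D/n^3+n^{c-1}),$$
which is part (b). ∎

## Appendix D. Proofs of Theorems 3.2 and 3.4

Fix $C_0$ and any sequence of models in $\Theta(C_0)$, vertices $i$ and unit vectors $z$. Constants may depend on $C_0$ and $d$. Note that $\|B_t\|\lesssim\delta$. Statements about $L'$ apply only when $\eta>1$.

### D.1 Size

Since $pn/N\gg\log n$, Chernoff's bound gives, with probability tending to one and for all $a$,
$$|V_a|\le2n/N,\qquad|V_a\cap L|\le2pn/N,\qquad|V_a\cap L'|\le2qn/N.\tag{D.1}$$
If the design violates (D.1), use a trivial summary. Otherwise the number $k_1$ of counters is $O(\eta n^2)$ for $\eta\le1$, and $O(N\eta n^3)$ for $\eta>1$. Every stored product involves two distinct edges, so the expected sum of all counters is $O(N\eta nD)$.

Put $k_2=\lceil N^2\eta nD\rceil$. Let $\mathcal M$ consist of the vectors of $k_1$ nonnegative integers with sum at most $k_2$, together with an absorbing overflow element. This is a commutative monoid under addition. Its size in bits is at most
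$$1+\log_2\binom{k_1+k_2}{k_1}\lesssim(k_1\wedge k_2)\log n\lesssim b^*(\eta)\log^2n.$$
By Markov's inequality, overflow has probability $O(1/N)$. Events of vanishing probability do not affect Definition 2.2.

### D.2 The pilot

Let $\Lambda_0$ be the sum of $B_t^2$ over the pilot layers. Chebyshev's inequality shows that there are $O_p(m/N)$ such layers and that $N\Lambda_0=\Lambda+o_p(D)$. It also gives, in probability,
$$p^{-1}U_L^TU_L\to I,\qquad q^{-1}U_{L'}^TU_{L'}\to I,\qquad\frac{N+1}pU_{L\cap V_0}^TU_{L\cap V_0}\to I.\tag{D.2}$$

Condition on the design. Let $X_t$ be the $L\times L$ block of $A_t^2$ with zero diagonal. The pilot sum of $\mathbb EX_t$ differs from $U_L\Lambda_0U_L^T$ by $O\{D/(Nn)\}$ in norm. This error accounts for the deleted diagonal and the absent self-loops. The $d$th eigenvalue of $U_L\Lambda_0U_L^T$ has order $pD/N$.

For independent centred symmetric matrices $Y_t$ of dimension at most $n$, Tropp's inequality [18] states that
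$$\mathbb E\Big\|\sum_tY_t\Big\|\lesssim\sqrt{\log n}\,\Big\|\sum_t\mathbb EY_t^2\Big\|^{1/2}+\log n\,\Big(\mathbb E\max_t\|Y_t\|^2\Big)^{1/2}.$$
Apply it to $Y_t=X_t-\mathbb EX_t$.

A vertex starts $O(p\delta^2)$ paths of length two into $L$, in expectation. Given one such path, its endpoint starts $O(1)$ walks of length two, in expectation. The row sums of the nonnegative matrix $\mathbb EX_t^2$ are therefore $O(p\delta^2)$, and $\mathbb EY_t^2\preceq\mathbb EX_t^2$. Also, $\|X_t\|$ is at most the squared maximum degree, so $\mathbb E\max_t\|Y_t\|^2\lesssim\log^4n$.

The fluctuation is thus $O_p\{(pD\log n/N)^{1/2}+\log^3n\}=o_p(pD/N)$. The Davis–Kahan theorem and (D.2) give $\|\widetilde UO-U_L\|_F^2=o_p(p)$ for an orthogonal matrix $O$. The output subspace is unchanged by rotating $\widetilde U$, so we take $O=I$.

The sets $V_0$ and $L'$ are independent of the pilot. Markov's inequality gives
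$$\|\widetilde U-U_L\|_F^2=o_p(p),\quad\|\widetilde U_{L\cap V_0}-U_{L\cap V_0}\|_F^2=o_p(p/N),\quad\|\widetilde U_{L'}-U_{L'}\|_F^2=o_p(q).\tag{D.3}$$

### D.3 Signal and noise

Let $\mathcal F$ be generated by the design and the pilot layers. We work on an $\mathcal F$-measurable event, of probability tending to one, on which the preceding estimates hold. With sums over main layers and $j\in J_a$,
$$(y_i^a)^T=u_i^TM_a+(\zeta_i^a)^T,\qquad M_a=\sum_{t,j}B_tu_j(h_{tj}^a)^T,\qquad\zeta_i^a=\sum_{t,j}(A_{tij}-P_{tij})h_{tj}^a.$$
Given $\mathcal F$ and the edges inside $J_a$, the vectors $\zeta_i^a$, $i\in V_0\cup V_a$, are independent and centred. We show that
$$\max_a\|M_a-\Lambda\|=o_p(D),\qquad\max_{a,i}\mathbb E(\|\zeta_i^a\|^2\mid\mathcal F)\lesssim\frac D{n\eta},\tag{D.4}$$
and, for the given vertex $i$,
$$\mathbb E\{\zeta_i^a(\zeta_i^a)^T\mid\mathcal F\}\preceq\{1+o_p(1)\}G_i/\eta.\tag{D.5}$$

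**Case $\eta\le1$.** Put $F=L\cap J_a$. By (D.1)–(D.3) and delocalization,
$$\mathbb E(M_a\mid\mathcal F)=\sum_tB_t(U_{J_a}^TU_{J_a})B_t(p^{-1}U_F^T\widetilde U_F)+O(D/n)=\Lambda+o(D).$$
The conditional mean squared fluctuation of $M_a$ is $O(D\rho/p)$. Chebyshev's inequality and a union bound over $a$ prove the first part of (D.4).

The conditional mean of $h_{tj}^a$ has norm $O(\rho\sqrt n)$. With $w_l=\sum_{t\in[m],j\in[n]}v_{tij}v_{tjl}\lesssim D/n$, it follows that
$$\mathbb E\{\zeta_i^a(\zeta_i^a)^T\mid\mathcal F\}\preceq p^{-2}\sum_{l\in L}w_l\tilde u_l\tilde u_l^T+O(\delta D/n)I.$$
This proves the second part of (D.4). By (D.3) and Chebyshev's inequality for the sampling of $L$, the first term on the right is $p^{-1}\{G_i+o_p(D/n)\}$. This proves (D.5).

**Case $\eta>1$.** Put $F=L'\cap J_a$. Uniformly in $t$ and $a$,
$$\mathbb E(\widehat B_t^a\mid\mathcal F)=(q^{-1}\widetilde U_F^TU_F)B_t(q^{-1}U_F^T\widetilde U_F)+O(\rho/q)=B_t+o(\delta).$$
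The conditional mean squared fluctuation of $\widehat B_t^a$ is $O(\rho/q^2)$. Hence $M_a=\sum_tB_t(U_{J_a}^T\widetilde U_{J_a})\widehat B_t^a$ has conditional mean $\Lambda+o(D)$ and mean squared fluctuation $O(D\rho/q^2)=o(D)$. Furthermore,
$$\mathbb E(\|\zeta_i^a\|^2\mid\mathcal F)\lesssim m\rho\Big(\delta^2+\frac\rho{q^2}\Big)=\frac Dn\Big(\delta+\frac1{nq^2}\Big)=o\Big(\frac D{n\eta}\Big),$$
because $\eta\delta\to0$ and $nq^2/\eta=N\wedge(n/\eta)\to\infty$. This proves (D.4) and (D.5).

### D.4 Entrywise expansion

Put $s_n=(\eta D)^{-1/2}$ and $(\omega_i^a)^T=(\zeta_i^a)^TM_a^{-1}$. Define
$$T_0=\sum_{l\in L\cap V_0}\tilde u_lu_l^T,\qquad T_a=\sum_{l\in L\cap V_0}\tilde u_l(\omega_l^a)^T.$$
By (D.2) and (D.3), $\|T_0^{-1}\|\lesssim N/p$. By (D.4) and conditional independence, $\max_a\|T_a\|=O_p(s_n\sqrt{p/n})$. Since $pn\gg N^2$,
$$\max_a\|T_0^{-1}T_a\|=o_p(s_n).$$

Multiply the matrix in Step 5 on the right by $T_0$, which preserves its column space. Its $i$th row becomes $(u_i+\omega_i^a)^T(I+T_0^{-1}T_a)^{-1}$. Write this matrix as $U+E$. Then, simultaneously for all rows,
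$$\|E^Te_i-\omega_i^a\|\le o_p(s_n)(\|u_i\|+\|\omega_i^a\|).$$
By (D.4), $\|E\|_F=O_p(s_n)$. Summing uncorrelated terms within each group also gives
$$\|U^TE\|=O_p(s_n\sqrt{N/n})+o_p(s_n)=o_p(s_n).$$

The matrix $\widehat UW$ does not depend on the choice of orthonormal basis, so we may take $\widehat U=(U+E)\{(U+E)^T(U+E)\}^{-1/2}$. Both the normalizing factor and $W$ equal $I+O(\|U^TE\|+\|E\|^2)=I+o_p(s_n)$. Therefore
$$e_i^T(\widehat UW-U)=(\zeta_i^a)^T\Lambda^{-1}+o_p(s_n/\sqrt n).$$
Now use (D.5), the bound $z^T\Gamma_iz\gtrsim1/(nD)$, and the fact that $u\mapsto u^2\wedge K$ is bounded and Lipschitz. Definition 2.2 follows. Every step takes polynomial time, which proves Theorem 3.2. ∎

### D.5 Proof of Theorem 3.4

With probability tending to one, the pilot layers form a model in $\Theta(2C_0)$ whose aggregate signal has order $D/N$. In the first round, run an independent copy of Algorithm 1 on these layers with target
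$$\eta_0=\max\{(\log^2n)/n,\ (\log^5n)/D\}\le1.$$
Theorem 3.2 applies and gives size $O(n\log^7n)$. By Section D.4, the output has Frobenius error $o_p(1)$ after rotation. Round its entries to multiples of $1/n$, and call the result $\widetilde U$. It satisfies (D.3) with $p=1$, which is the only property of the pilot used in Sections D.3 and D.4.

In the second round, the main layers know $\widetilde U$. Each can therefore compute its contribution to the vectors $q^2n^3y_i^a$ directly. These vectors comprise $O(n)$ integers of polynomial magnitude, which can be added exactly modulo a polynomially large integer using $O(n\log n)$ bits. Sections D.3 and D.4 then give efficiency $\eta$. ∎
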